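# The $k$-Strong Price of Anarchy of Resource Allocation Games: An Exact Formula for Convex Welfare and Order-Tight Bounds for Monotone Concave Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents share a resource allocation objective and that any $k$ of them may revise their actions together. Ferguson, Paccagnan, Pradelski and Marden showed that the worst-case efficiency of the resulting equilibria, the $k$-strong price of anarchy $\mathrm{SPoA}_k$, is the reciprocal of the value of a linear program with $\Theta(n^3)$ variables. We solve this program explicitly, for all $n$ and $k$, whenever the local welfare function is convex. For every nondecreasing concave welfare function, we determine the loss $1/\mathrm{SPoA}_k-1$ up to absolute constant factors. We determine it exactly for concave functions with positive log-convex marginals, and for nondecreasing concave functions with a single kink at a load of at most $n/2$. Finally, we fix the welfare function and let $k/n\to\alpha\in(0,1)$. We obtain the exact limiting efficiency in each of the exactly solved cases, and also for every nondecreasing concave function with convex marginals.

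## I. Introduction

When vehicles, sensors or servers are assigned to tasks, the designer must decide how much of the assignment to coordinate. A central planner can reach the best allocation, at a high cost in communication and computation. Agents that act alone are cheap to run, but may settle far from the optimum. Letting groups of at most $k$ agents act together interpolates between the two. The stable states are then $k$-strong Nash equilibria [4], and their worst-case efficiency is the *$k$-strong price of anarchy* [5].

For resource allocation games, Ferguson, Paccagnan, Pradelski and Marden [1] characterized this efficiency by a linear program. The program must be solved anew for each population size, coalition size and welfare function, and it does not display how the answer depends on them. This leaves two questions:

1. Which features of the welfare function determine what a coalition of size $k$ is worth?
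2. What efficiency is guaranteed in a large system whose coalitions contain a fixed fraction of the agents?

The second is posed as future work in [1].

Later work derives further linear programs for resource allocation [2] and for altruistic congestion games [3]. Explicit answers are known in special cases. For $k=1$, Vetta [7] proved the guarantee $1/2$ for monotone submodular welfare, and Paccagnan and Marden [6] gave exact expressions for concave and for convex welfare functions. For general $k$, Filmus and Ward [8] exhibited the ratio $(n-1)/(2n-k-1)$ for local search on covering problems. Pearce and Tambe [9] bounded the quality of $k$-optimal solutions in distributed constraint optimization in terms of the arity of the constraints. Their bound is vacuous when the arity exceeds $k$, whereas a resource in our setting may be shared by all $n$ agents.

The results below cover intermediate coalition sizes for whole classes of welfare functions.

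**Theorem 1 (Convex welfare):** We give an exact formula for every convex welfare function and all $n$ and $k$.

**Theorem 2 (Concave welfare, exact values):** We give exact formulas for two classes of nondecreasing concave functions. They include probabilistic covering, concave powers, the logarithm, and $b$-fold covering with $b\le n/2$.

**Theorem 3 (Concave welfare, general bounds):** For every nondecreasing concave function, an explicit weighted second difference determines the efficiency loss up to absolute constant factors.

**Theorem 4 (Large systems):** For a fixed nondecreasing concave function with convex marginals and $k/n\to\alpha\in(0,1)$, we give the exact value for all large $n$, and its limit. Corollary 1 gives the limits for the classes of Theorems 1 and 2.

## II. Model of Collaboration

We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. Convexity of a function on the integers refers to the sign of its second differences.

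### A. Strong Nash Equilibria

Each agent $i\in N=[n]$ chooses an action $a_i$ from a finite set $\mathcal A_i$, and all agents seek to maximize one welfare $W(a)\ge 0$. A joint action $a$ is a *$k$-strong Nash equilibrium* if
$$W(a)\ge W(a'_\Gamma,a_{-\Gamma})$$
for every group $\Gamma\subseteq N$ with $|\Gamma|\le k$ and every choice of actions $a'_\Gamma$ for its members. Any maximizer of $W$ qualifies, so equilibria exist.

The $k$-strong price of anarchy of a game with positive optimum is the smallest equilibrium welfare divided by $\max_a W(a)$. It equals $1$ when $k=n$, so we assume throughout that $1\le k\le n-1$.

### B. Overview of the Approach

As in [1], [9], we compare an equilibrium with the states in which a uniformly random coalition switches to its optimal actions. The main difficulty is tightness: a worst-case example must resist coalitions of all sizes up to $k$ at once.

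For convex welfare, we show that the worst case uses different resources in the equilibrium and in the optimum. The welfare after a deviation is then convex in the size of the coalition, so only the largest size matters.

For concave welfare, we pair agents who leave a resource with agents who join it. A random coalition then perturbs the load by a symmetric random walk, and the efficiency loss is governed by the Jensen gap of this walk.

## III. Resource Allocation Games

### A. Definition

There is a finite set $\mathcal R$ of resources with values $v_r\ge0$, and actions are subsets of $\mathcal R$. If $|a|_r$ agents select $r$ in the joint action $a$, the welfare is
$$W(a)=\sum_{r\in\mathcal R}v_r\,w(|a|_r),$$
where $w(0)=0$ and $w(y)>0$ for $y\in[n]$. Let $\mathrm{SPoA}_k(n,w)$ be the infimum of the $k$-strong price of anarchy over all such games with $n$ agents.

A *label* is a triple $L=(e,x,o)$ of nonnegative integers with $1\le e+x+o\le n$. Given a label, fix disjoint sets $E,X,O\subseteq N$ of sizes $e,x,o$. They stand for the agents who use a resource only at equilibrium, in both states, and only at the optimum. Let $\Gamma_\zeta$ be a uniformly random subset of $N$ of size $\zeta$, and put
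$$F_L(\zeta)=\mathbb E\,w\big(|(E\cup X)\setminus\Gamma_\zeta|+|(O\cup X)\cap\Gamma_\zeta|\big).$$
Thus $F_L(0)=w(e+x)$ and $F_L(n)=w(o+x)$. For weights $\theta=(\theta_L)$, write $F_\theta=\sum_L\theta_LF_L$.

In this notation, Theorem 1 of [1] states that $\mathrm{SPoA}_k(n,w)=1/P^\star$, where
$$P^\star=\max\big\{F_\theta(n):\ \theta\ge0,\ F_\theta(0)=1,\ F_\theta(\zeta)\le1\ \text{for all }\zeta\in[k]\big\}.\tag{P}$$
We use this theorem as our starting point, and call $P^\star-1$ the *loss*.

Every feasible $\theta$ describes a concrete game. Create one resource for each triple of disjoint sets $(E,X,O)$, and divide the value $\theta_L$ equally among the triples with sizes $L$. Agent $i$ chooses between all resources with $i\in E\cup X$ and all resources with $i\in O\cup X$. If any $\zeta$ agents take the second action, the welfare is $F_\theta(\zeta)$.

### B. Convex Welfare

For $0\le\zeta\le n$, define
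$$\rho_j(\zeta)=\frac{\mathbb E\,w(|\Gamma_\zeta\cap[j]|)}{w(j)}=\sum_{i}\frac{\binom ji\binom{n-j}{\zeta-i}}{\binom n\zeta}\,\frac{w(i)}{w(j)},\qquad \varphi(\zeta)=\min_{j\in[n]}\rho_j(\zeta).$$
So $\varphi(\zeta)$ is the smallest expected fraction of its welfare that a resource retains when only $\zeta$ random agents remain in the system.

**Theorem 1.** *If $w$ is convex, then*
$$\mathrm{SPoA}_k(n,w)=\frac{\varphi(k)}{1-\varphi(n-k)}.$$
*In particular, if $w(y)=\sum_i\beta_iy^{d_i}$ is a finite sum with $\beta_i>0$ and real $d_i\ge1$, then*
$$\mathrm{SPoA}_k(n,w)=\frac{w(k)}{w(n)-w(n-k)}.$$

All proofs are collected in the appendix. The first expression has the same shape as the bound of Pearce and Tambe [9], with $\varphi(\zeta)$ in place of the probability that $\zeta$ random agents include all the agents of a constraint. For quadratic welfare it gives $k/(2n-k)$, so a constant guarantee requires coalitions of linear size.

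### C. Concave Welfare

Now let $w$ be nondecreasing and concave. Denote its marginals and their drops by
$$g(y)=w(y)-w(y-1),\qquad c(y)=g(y)-g(y+1)\ge0,$$
and set
$$s_\zeta=\frac{\zeta(n-\zeta)}{n(n-1)},\qquad \tau=\frac nk\,s_k=\frac{n-k}{n-1}.$$
For $m\le n/2$, let
$$Y_m(\zeta)=|\Gamma_\zeta\cap O|-|\Gamma_\zeta\cap E|,$$
where $E$ and $O$ are disjoint sets of size $m$. Its law is explicit: the two counts equal $i$ and $i'$ with probability $\binom mi\binom m{i'}\binom{n-2m}{\zeta-i-i'}/\binom n\zeta$.

**Theorem 2.** *Let $w$ be nondecreasing and concave.*

*(i) Let $\kappa=2-w(2)/w(1)$, and suppose that $g(y+1)\ge(1-\kappa)g(y)$ for all $y\in[n-1]$. Then*
$$\mathrm{SPoA}_k(n,w)=\frac1{1+\kappa\tau}.$$

*(ii) Suppose that $w(y)=y-\kappa\,(y-b)^+$, with $\kappa\in[0,1]$ and an integer $1\le b\le n/2$. Then*
$$\mathrm{SPoA}_k(n,w)=\Big(1+\frac{\kappa n}{2kb}\,\mathbb E|Y_b(k)|\Big)^{-1}.$$

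The hypothesis in (i) says that the marginals fall by the largest proportion at the first step. It holds whenever $g$ is positive and log-convex. This covers the following examples, since in each of them $g(y)=\int_0^1w'(y-1+t)\,dt$ is an integral of log-convex functions.

| Welfare $w(y)$ | $\kappa$ |
|---|---|
| $1-(1-\nu)^y$, $\ 0<\nu<1$ | $\nu$ |
| $y^d$, $\ 0<d\le1$ | $2-2^d$ |
| $\log(1+y)$ | $2-\log_23$ |

The covering function $\min(y,1)$ satisfies the hypothesis with $\kappa=1$, and there we recover the ratio of Filmus and Ward [8].

In part (i), the loss falls linearly in $k$. Part (ii) shows that small coalitions can be worth much more. For $w(y)=\min(y,n/2)$ with $n\ge4$ even, the guarantee is $1/2$ at $k=1$ and $(2n-2)/(3n-4)>2/3$ at $k=2$. For ordinary covering, the guarantee at $k=2$ tends to $1/2$.

To treat an arbitrary nondecreasing concave function, put $m_j=\min(j,n-j)$ and
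$$\delta_h(j)=2w(j)-w(j-h)-w(j+h),\qquad \Omega=\max_{\substack{j\in[n-1]\\ h\in[m_j]}}\ \frac{\delta_h(j)}{w(j)\,\big(s_k+h^2/m_j\big)}.$$

**Theorem 3.** *For every nondecreasing concave $w$ and all $1\le k\le n-1$,*
$$\frac1{13}\,\tau\,\Omega\ \le\ \frac1{\mathrm{SPoA}_k(n,w)}-1\ \le\ \frac92\,\tau\,\Omega .$$

We have not optimized the constants. For $k=1$ the loss is exactly $\max_j m_j\delta_1(j)/w(j)$ [6, Corollary 1], which involves second differences of step one. Theorem 3 shows that coalitions of size $k$ respond to the concavity of $w$ near load $j$ on the coarser scale $h\approx1+\sqrt{m_js_k}$. The quantity $\Omega$ is a discrete relative of the weighted moduli of smoothness of Ditzian and Totik [10], which govern approximation by Bernstein polynomials.

### D. Coalitions of a Constant Fraction

In this subsection, $w$ is a fixed function on the nonnegative integers, $n\to\infty$, and $k=k(n)$ satisfies $k/n\to\alpha\in(0,1)$. Let $\hat Y_j(p)$ be the difference of two independent $\mathrm{Bin}(j,p)$ variables.

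**Theorem 4.** *Let $w$ be nondecreasing and concave with convex marginals, that is, with $c$ nonincreasing. For all sufficiently large $n$,*
$$\frac1{\mathrm{SPoA}_k(n,w)}=1+\frac nk\,\max_{1\le j\le n/2}\frac{w(j)-\mathbb E\,w(j+Y_j(k))}{w(j)}.\tag{1}$$
*The inequality $\le$ in (1) holds for all $n$ and $k$. Moreover,*
$$\lim_{n\to\infty}\frac1{\mathrm{SPoA}_k(n,w)}=1+\frac1\alpha\,\max_{j\ge1}\frac{w(j)-\mathbb E\,w(j+\hat Y_j(\alpha))}{w(j)}.\tag{2}$$

The term $j=1$ gives the formula of Theorem 2(i), but it need not be the largest. For instance, if $w(1)=2$ and $w(y)=3$ for $y\ge2$, the term $j=2$ in (2) exceeds it for every $\alpha$.

**Corollary 1.** *The limit of $\mathrm{SPoA}_k(n,w)$ exists in each of the following cases.*

*(i) If $w$ is convex, it equals*
$$\frac{\varphi_\infty(\alpha)}{1-\varphi_\infty(1-\alpha)},\qquad\text{where }\ \varphi_\infty(p)=\inf_{j\ge1}\frac{\mathbb E\,w(\mathrm{Bin}(j,p))}{w(j)}.$$

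*(ii) If $w$ satisfies the hypotheses of Theorem 2(i) for all $n$, it equals $1/(1+\kappa(1-\alpha))$.*

*(iii) If $w(y)=y-\kappa(y-b)^+$ with $\kappa\in[0,1]$ and a fixed integer $b\ge1$, it equals $\big(1+\frac{\kappa}{2\alpha b}\mathbb E|\hat Y_b(\alpha)|\big)^{-1}$.*

For example, $w(y)=y^d$ with $d\ge1$ has limiting efficiency $\alpha^d/(1-(1-\alpha)^d)$. For $w(y)=\min(y,b)$, the central limit theorem shows that the limiting loss is asymptotic to $\sqrt{(1-\alpha)/(\pi\alpha b)}$ as $b\to\infty$.

## Conclusion

We solved the program of [1] for every convex welfare function and for two classes of concave ones, and determined the order of the loss for every nondecreasing concave function. For coalitions that contain a constant fraction of the agents, we found the exact limiting efficiency for the solved classes and for nondecreasing concave functions with convex marginals.

We do not have an exact formula for every concave function, and our results do not address functions that are neither convex nor concave. It also remains open whether (1) holds for all $n$ and $k$ when the marginals are convex.

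## References

[1] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative coalitions in multi-agent systems: Quantifying the strong price of anarchy for resource allocation games," arXiv:2308.08045, 2023.

[2] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Collaborative decision-making and the $k$-strong price of anarchy in common interest games," arXiv:2311.01379, 2023.

[3] B. L. Ferguson, D. Paccagnan, B. S. R. Pradelski, and J. R. Marden, "Bridging the gap between central and local decision-making: The efficacy of collaborative equilibria in altruistic congestion games," arXiv:2409.01525, 2024.

[4] R. J. Aumann, "Acceptable points in general cooperative $n$-person games," in *Contributions to the Theory of Games IV*, 1959.

[5] N. Andelman, M. Feldman, and Y. Mansour, "Strong price of anarchy," *Games and Economic Behavior*, vol. 65, 2009.

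[6] D. Paccagnan and J. R. Marden, "Utility design for distributed resource allocation, Part II: Applications to submodular, covering, and supermodular problems," arXiv:1807.01343.

[7] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. FOCS*, 2002.

[8] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," in *Proc. STACS*, 2012, pp. 601–612.

[9] J. P. Pearce and M. Tambe, "Quality guarantees on $k$-optimal solutions for distributed constraint optimization problems," in *Proc. IJCAI*, 2007.

[10] Z. Ditzian and V. Totik, *Moduli of Smoothness*. Springer, 1987.

## Appendix

### Proof of Theorem 1

*1) Bounding the program.* A convex function with $w(0)=0$ satisfies $w(y+y')\ge w(y)+w(y')$. The complement of $\Gamma_k$ is distributed as $\Gamma_{n-k}$. Hence every label satisfies
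$$F_L(k)\ge\mathbb E\,w(|(E\cup X)\setminus\Gamma_k|)+\mathbb E\,w(|(O\cup X)\cap\Gamma_k|)\ge\varphi(n-k)F_L(0)+\varphi(k)F_L(n).$$
For feasible $\theta$, this gives $1\ge\varphi(n-k)+\varphi(k)F_\theta(n)$. Since $\varphi(k)>0$,
$$P^\star\le T:=\frac{1-\varphi(n-k)}{\varphi(k)}.$$
Note that $T>0$, because $\varphi(n-k)\le\rho_1(n-k)=1-k/n$.

*2) Constructing an example.* We first show that each $\rho_j$ is convex. Order the agents uniformly at random, let $\chi_t$ indicate that the $t$-th agent lies in $[j]$, and put $H=\chi_1+\dots+\chi_{\zeta-1}$. By exchangeability,
$$w(j)\big[\rho_j(\zeta+1)-2\rho_j(\zeta)+\rho_j(\zeta-1)\big]=\mathbb E\big[w(H+\chi_\zeta+\chi_{\zeta+1})-w(H+\chi_\zeta)-w(H+\chi_{\zeta+1})+w(H)\big]\ge0 .$$

Choose $j$ and $l$ with $\rho_j(n-k)=\varphi(n-k)$ and $\rho_l(k)=\varphi(k)$. Put weight $1/w(j)$ on the label $(j,0,0)$ and weight $T/w(l)$ on $(0,0,l)$. Then
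$$F_\theta(\zeta)=\rho_j(n-\zeta)+T\rho_l(\zeta).$$
This function is convex and equals $1$ at $\zeta=0$ and at $\zeta=k$, so it is at most $1$ in between. Thus $\theta$ is feasible, and $F_\theta(n)=T$.

*3) Sums of powers.* Regard $w(t)=\sum_i\beta_it^{d_i}$ as a convex function of real $t\ge0$. The function $u\mapsto\log w(\exp u)$ is convex, so $w(\lambda t)/w(t)$ is nonincreasing in $t>0$ for each $\lambda\in[0,1]$. Together with Jensen's inequality, this gives
$$\rho_j(\zeta)\ge\frac{w(j\zeta/n)}{w(j)}\ge\frac{w(\zeta)}{w(n)}=\rho_n(\zeta).$$
Hence $\varphi(\zeta)=w(\zeta)/w(n)$. ∎

### Two lemmas for concave welfare

We measure how far $F_L$ lies below its chord by
$$D_L(\zeta)=\Big(1-\frac\zeta n\Big)F_L(0)+\frac\zeta nF_L(n)-F_L(\zeta),\qquad D_\theta=\sum_L\theta_LD_L .$$
A label is *balanced* if $e=o$.

**Lemma 1.** *Let $\gamma\ge0$.*

*(a) An optimal $\theta$ in (P) satisfies $P^\star-1\le\frac nkD_\theta(k)$. In particular, if $\frac nkD_L(k)\le\gamma\,w(e+x)$ for every label, then $P^\star\le1+\gamma$.*

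*(b) Suppose that $\theta\ge0$ is supported on balanced labels, that $F_\theta(0)=1$, and that $\frac n\zeta D_\theta(\zeta)\ge\gamma$ for all $\zeta\in[k]$. Then $P^\star\ge1+\gamma$.*

*Proof.* For (a), we have $D_\theta(k)=1+\frac kn(P^\star-1)-F_\theta(k)$ and $F_\theta(k)\le1$.

For (b), balance gives $F_\theta(n)=1$ and $F_\theta(\zeta)=1-D_\theta(\zeta)$. Adding weight $\gamma/w(1)$ on the label $(0,0,1)$ adds $\gamma\zeta/n$ to $F_\theta(\zeta)$. The result is feasible and has value $1+\gamma$. ∎

Fix a label and a size $1\le\zeta\le n-1$, and let $m=\min(e,o)$. Choose $m$ disjoint pairs $(i_t,i'_t)\in E\times O$, and put
$$\xi_t=\mathbf 1[i'_t\in\Gamma_\zeta]-\mathbf 1[i_t\in\Gamma_\zeta],\qquad Y_t=\xi_1+\dots+\xi_t .$$
Then $Y_t$ has the law of $Y_t(\zeta)$, and $\xi_t$ equals each of $\pm1$ with probability $s_\zeta$.

After the deviation, pair $t$ contributes $1+\xi_t$ to the load. The load is therefore $V+Y_m$, where $V$ is $x+m$ plus the number of unpaired agents of $E\cup O$ who use the resource after the deviation. In particular,
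$$m\le x+m\le V\le x+\max(e,o)\le n-m.\tag{3}$$
Exchanging the two members of a pair preserves $V$ and the law of $\Gamma_\zeta$. So, conditionally on $V$ and on $|\xi_1|,\dots,|\xi_m|$, the nonzero $\xi_t$ are independent uniform signs. It follows that $\mathbb EY_m^2=2ms_\zeta$.

**Lemma 2.** *If $w$ is concave, then, with $\delta_0=0$,*
$$D_L(\zeta)\le\mathbb E[w(V)-w(V+Y_m)]=\tfrac12\,\mathbb E\,\delta_{|Y_m|}(V)=s_\zeta\sum_{t=1}^m\mathbb E\big[c(V+Y_{t-1})\mid\xi_t\ne0\big].$$
*Equality holds for balanced labels.*

*Proof.* The variable $V$ lies between $e+x$ and $o+x$. Since $\mathbb EY_m=0$, its mean is $(1-\frac\zeta n)(e+x)+\frac\zeta n(o+x)$. A concave function lies above its chords, so
$$\mathbb E\,w(V)\ge\Big(1-\frac\zeta n\Big)F_L(0)+\frac\zeta nF_L(n),$$
with equality if $e=o$. This proves the inequality.

The first identity follows from the conditional symmetry of $Y_m$. For the second, telescope over $t$ and average over the sign of $\xi_t$:
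$$\mathbb E[w(V+Y_{t-1})-w(V+Y_t)]=\tfrac12\,\mathbb E\big[c(V+Y_{t-1})\,\mathbf 1[\xi_t\neq0]\big].$$
Finally, $\Pr(\xi_t\ne0)=2s_\zeta$. ∎

### Proof of Theorem 2

*1) Part (i).* The hypothesis says that $c(y)\le\kappa g(y)$ for all $y\in[n-1]$. By (3), $V+Y_{t-1}\ge m-t+1$. Since $g$ is nonincreasing, Lemma 2 gives
$$D_L(k)\le\kappa s_k\sum_{t=1}^mg(m-t+1)=\kappa s_k\,w(m)\le\kappa s_k\,w(e+x).\tag{4}$$
Lemma 1(a) yields $P^\star\le1+\kappa\tau$.

Conversely, the label $(1,0,1)$ has $D_L(\zeta)=s_\zeta c(1)=\kappa s_\zeta w(1)$. Since $\frac n\zeta s_\zeta=\frac{n-\zeta}{n-1}\ge\tau$ for $\zeta\le k$, Lemma 1(b) yields $P^\star\ge1+\kappa\tau$.

*2) Bounding the program in part (ii).* We have $w(y)=(1-\kappa)y+\kappa\min(y,b)$, and the linear part contributes nothing to $D_L$. Write $p=k/n$, $\Gamma=\Gamma_k$, $J=E\cup X$ and $\Lambda=O\cup X$. Then $D_L(k)=\kappa\,\Delta(J,\Lambda)$, where
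$$\Delta(J,\Lambda)=(1-p)\min(|J|,b)+p\min(|\Lambda|,b)-\mathbb E\min\big(|J\setminus\Gamma|+|\Lambda\cap\Gamma|,\,b\big).$$

We modify $J$ and $\Lambda$ without decreasing $\Delta$. Deleting an agent from a set of size greater than $b$ leaves the first two terms unchanged and cannot increase the expectation. Adding an agent to $\Lambda$ when $|\Lambda|<b$ raises the second term by $p$ and the expectation by at most $p$. So we may assume that $|\Lambda|=b$ and $|J|=j:=\min(e+x,b)$. The first two terms now add up to the mean load, and therefore
$$\Delta(J,\Lambda)=\mathbb E\big(|J\setminus\Gamma|+|\Lambda\cap\Gamma|-b\big)^+=\mathbb E\big(|J\setminus\Gamma|-|\Lambda\setminus\Gamma|\big)^+ .$$

Suppose that $i\in J\cap\Lambda$. Since $2b\le n$, there is an agent $i'\notin J\cup\Lambda$. The difference $|J\setminus\Gamma|-|\Lambda\setminus\Gamma|$ involves neither agent. Replacing $i$ by $i'$ in $J$ adds $\mathbf 1[i'\notin\Gamma]-\mathbf 1[i\notin\Gamma]$ to it, and this term has conditional mean zero. By Jensen's inequality, $\Delta$ does not decrease. So we may also assume that $J\cap\Lambda=\emptyset$.

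Fix a set $J'$ of size $b$ disjoint from $\Lambda$. By symmetry, we may take $J$ to be a uniformly random $j$-subset of $J'$, independent of $\Gamma$. Condition on $\Gamma$, and put $A=|J'\setminus\Gamma|$ and $A'=|\Lambda\setminus\Gamma|$. The variable $|J\setminus\Gamma|$ lies in $[0,A]$ and has mean $jA/b$. The function $u\mapsto(u-A')^+$ is convex and vanishes at $0$. Hence
$$\Delta(J,\Lambda)\le\frac jb\,\mathbb E(A-A')^+=\frac j{2b}\,\mathbb E|Y_b(k)| .$$
As $j\le w(e+x)$, Lemma 1(a) gives $P^\star\le1+\frac{\kappa n}{2kb}\mathbb E|Y_b(k)|$.

*3) Constructing an example in part (ii).* The label $(b,0,b)$ has $F_L(0)=b$ and $D_L(\zeta)=\frac\kappa2\mathbb E|Y_b(\zeta)|$. For $\zeta\le k$, draw $\Gamma_\zeta$ as a uniformly random subset of $\Gamma_k$. Then $\mathbb E[Y_b(\zeta)\mid\Gamma_k]=\frac\zeta kY_b(k)$, so
$$\frac{\mathbb E|Y_b(\zeta)|}{\zeta}\ge\frac{\mathbb E|Y_b(k)|}{k}.$$
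Lemma 1(b) gives the matching bound. ∎

### Proof of Theorem 3

*1) Bounding the program.* Every nondecreasing concave $w$ satisfies $c\le g$. So (4) holds with $1$ in place of $\kappa$, and $P^\star\le2$.

A label with $m=0$ has $D_L(k)\le0$ by Lemma 2. If $m\ge1$, then (3) gives $|Y_m|\le m\le m_V$ and $w(V)\le F_L(0)+F_L(n)$. By Lemma 2 and the definition of $\Omega$,
$$D_L(k)\le\frac\Omega2\,\mathbb E\Big[w(V)\Big(s_k+\frac{Y_m^2}m\Big)\Big]\le\frac32\,s_k\,\Omega\,\big(F_L(0)+F_L(n)\big).$$
Lemma 1(a) now gives $P^\star-1\le\frac32\tau\Omega(1+P^\star)\le\frac92\tau\Omega$.

*2) A kernel estimate.* Fix $\zeta\in[k]$. For integers $1\le\mu\le n/2$ and $u$, let
$$K_\mu(u)=\tfrac12\,\mathbb E\big(|Y_\mu(\zeta)|-|u|\big)^+ .$$
This is even in $u$ and nonincreasing in $|u|$. It is nondecreasing in $\mu$ by Jensen's inequality, because each further pair adds a conditionally symmetric step.

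For integers $t\ge0$,
$$\sum_u(t-|u|)^+=t^2,\qquad\sum_uu^2(t-|u|)^+=\frac{t^4-t^2}6 .$$
The first identity gives $\sum_uK_\mu(u)=\mu s_\zeta$. Let $Z$ be a random integer with law $K_\mu/(\mu s_\zeta)$.

If $\mu=1$, then $Z=0$. If $\mu\ge2$, then $n\ge4$, and the conditional independence of the signs gives
$$\mathbb E[Y_\mu^4-Y_\mu^2]=3\mu(\mu-1)\Pr(\xi_1\xi_2\ne0)=12\mu(\mu-1)s_\zeta s',\qquad s'=\frac{(\zeta-1)(n-\zeta-1)}{(n-2)(n-3)}.$$
Hence $\mathbb EZ^2=(\mu-1)s'$. Since $\zeta(n-\zeta)\le n^2/4$,
$$(\zeta-1)(n-\zeta-1)=\zeta(n-\zeta)-(n-1)\le\zeta(n-\zeta)\frac{(n-2)^2}{n^2}.$$
Thus $s'/s_\zeta\le\frac{(n-1)(n-2)}{n(n-3)}\le\frac32$. In all cases, $\mathbb EZ^2\le\frac32(\mu-1)s_\zeta$.

The law of $Z$ is symmetric and unimodal, so it is a mixture of uniform laws on sets $\{-R,\dots,R\}$. This is the discrete form of Khinchin's representation. It gives $\mathbb E(2R+1)^2=1+12\,\mathbb EZ^2$. For an integer $h\ge1$,
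$$\Pr(0\le Z\le\lfloor h/2\rfloor)\ge\frac12\,\mathbb E\min\Big(1,\frac h{2R+1}\Big)\ge\frac12\,\mathbb E\frac h{\sqrt{h^2+(2R+1)^2-1}}\ge\frac1{2\sqrt{1+12\,\mathbb EZ^2/h^2}},$$
where the last step is Jensen's inequality. We conclude that
$$\sum_{i=0}^{\lfloor h/2\rfloor}K_\mu(i)\ge\frac{\mu s_\zeta}{2\sqrt{1+18(\mu-1)s_\zeta/h^2}}.\tag{5}$$

*3) Constructing an example.* Let $(j,h)$ attain $\Omega$, and write $m=m_j$. For $y\in[n-1]$, let $L_y$ be the balanced label $(m_y,\,y-m_y,\,m_y)$, for which $V=y$. Summing second differences gives
$$\delta_t(y)=\sum_{|v|<t}(t-|v|)\,c(y+v).\tag{6}$$
Lemma 2 therefore gives $D_{L_y}(\zeta)=\sum_vK_{m_y}(v)\,c(y+v)$, a sum of nonnegative terms.

Let $\theta$ put unit weight on each label $L_{j+u}$ with $|u|<h$. By concavity,
$$F_\theta(0)=\sum_{|u|<h}w(j+u)\le2h\,w(j).$$

We bound the coefficient of $c(j+v)$ in $D_\theta(\zeta)$ for $0\le v<h$. Negative $v$ is handled by reflection. Let $\mu=\lceil m(h-v)/(2h)\rceil$, and consider $u=v-i$ with $0\le i\le\lfloor h/2\rfloor$. Then $|u|\le\max(v,h/2)<h$. Since $h\le m$,
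$$m_{j+u}\ge m-|u|\ge\frac{m(h-|u|)}h\ge\frac{m(h-v)}{2h}.$$
Hence $m_{j+u}\ge\mu$, and the coefficient is at least $\sum_{i=0}^{\lfloor h/2\rfloor}K_\mu(i)$.

Now apply (5), together with $\mu-1\le m/2$ and the inequality $\sqrt{1+9z}\le1.6(1+z)$ for $z\ge0$. For every $|v|<h$, the coefficient of $c(j+v)$ is at least
$$\frac{m(h-|v|)}{2h}\cdot\frac{s_\zeta}{3.2\,(1+ms_\zeta/h^2)}=\frac{(h-|v|)\,h\,s_\zeta}{6.4\,(s_\zeta+h^2/m)}.$$
Summing over $v$ by (6), we obtain
$$\frac n\zeta\cdot\frac{D_\theta(\zeta)}{F_\theta(0)}\ge\frac{\delta_h(j)}{12.8\,w(j)}\Big(\frac\zeta n+\frac{h^2}m\cdot\frac{n-1}{n-\zeta}\Big)^{-1}.$$
The right side decreases in $\zeta$ and equals $\tau\Omega/12.8$ at $\zeta=k$. The weights $\theta$ do not depend on $\zeta$. So Lemma 1(b), applied to $\theta/F_\theta(0)$, gives $P^\star-1\ge\tau\Omega/13$. ∎

### Proof of Theorem 4

Write
$$D_j(\zeta)=D_{(j,0,j)}(\zeta)=w(j)-\mathbb E\,w(j+Y_j(\zeta)),\qquad d_j(p)=w(j)-\mathbb E\,w(j+\hat Y_j(p)).$$
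If $c(1)=0$, then $w$ is linear and both sides of (1) and (2) equal $1$. So assume that $c(1)>0$.

*1) Bounding the program.* Labels with $m=0$ have $D_L(k)\le0$. For $m\ge1$, we have $V\ge m$, and $c$ is nonincreasing. Lemma 2 therefore gives
$$D_L(k)\le s_k\sum_{t=1}^m\mathbb E[c(m+Y_{t-1})\mid\xi_t\ne0]=D_m(k).$$
Since $w(m)\le w(e+x)$, Lemma 1(a) proves the inequality $\le$ in (1) for all $n$ and $k$.

*2) Locating the maximizer.* Monotonicity and concavity give $w(j)-w(j+y)\le w(j)(-y)^+/j$ for $|y|\le j$. Both $Y_j(k)$ and $\hat Y_j(\alpha)$ are symmetric with variance at most $j$. Hence $D_j(k)/w(j)$ and $d_j(\alpha)/w(j)$ are at most $1/(2\sqrt j)$.

With $t^{\underline i}=t(t-1)\cdots(t-i+1)$, we have
$$D_j(\zeta)=w(j)-\sum_{i,i'=0}^j\binom ji\binom j{i'}\frac{\zeta^{\underline{i+i'}}\,(n-\zeta)^{\underline{2j-i-i'}}}{n^{\underline{2j}}}\,w(j-i+i').\tag{7}$$
For fixed $j$, this is a polynomial in $p=\zeta/n$ of degree at most $2j$ that vanishes at $p=0$. As $n\to\infty$, its coefficients converge to those of $d_j(p)$.

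Since $d_1(\alpha)>0$, the ratio $d_j(\alpha)/w(j)$ attains its maximum on a finite nonempty set $\mathcal J$. It also follows that the right side of (1) converges to that of (2). Moreover, for large $n$ every maximizer in (1) lies in $\mathcal J$.

*3) A maximizer resists smaller coalitions.* Fix $j\in\mathcal J$ and put $q(p)=d_j(p)/p$. We claim that
$$q(p)-q(\alpha)\ge\alpha^2\,d_j(\alpha)\,(\alpha-p)\qquad\text{for }0<p<\alpha.\tag{8}$$

Let $\sigma=\alpha(1-\alpha)$ and $\sigma'=p(1-p)$. The variable $\hat Y_t(p)$ is a sum of $t$ independent steps, each equal to $+1$ with probability $\sigma'$, to $-1$ with probability $\sigma'$, and to $0$ otherwise.

Suppose first that $\sigma'\ge\sigma$. Raising this probability stochastically increases the number of nonzero steps, and each symmetric step weakly lowers the expectation of $w$. Thus $d_j(p)\ge d_j(\alpha)$, and (8) follows from $1/p-1/\alpha\ge\alpha-p$.

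Suppose now that $\sigma'<\sigma$. Write $\hat Y_t=\hat Y_t(\alpha)$ and
$$u_t=\mathbb E\,c(j+\hat Y_t)\quad(0\le t\le j-1),\qquad\varepsilon_t=\sigma\,\mathbb E\big[c(j-1+\hat Y_t)-c(j+\hat Y_t)\big]\quad(0\le t\le j-2).$$
Since $c$ is nonincreasing, $\varepsilon_t\ge0$ and $u_{t+1}-u_t\le\varepsilon_t$. Telescoping over the steps, with $d_0=0$, gives
$$d_j(\alpha)=\sigma\sum_{t=0}^{j-1}u_t,\qquad d_{j-1}(\alpha)=\sum_{t=0}^{j-2}(\sigma u_t+\varepsilon_t).$$

The maximality of $j$ and the monotonicity of $w$ imply $d_{j-1}(\alpha)\le d_j(\alpha)$. This says that $\sum_t\varepsilon_t\le\sigma u_{j-1}$. Let $\bar u$ be the average of $u_0,\dots,u_{j-1}$. We obtain
$$u_{t'}-u_t\le\sigma u_{j-1}\quad\text{for }t\le t'\le j-1,\qquad\text{and hence}\qquad\bar u\ge(1-\sigma)u_{j-1}.$$
Consequently, for any integer $0\le B\le j$,
$$\sum_{t<B}u_t=B\bar u+\frac1j\sum_{t<B\le t'<j}(u_t-u_{t'})\ge B\bar u-\frac{B(j-B)}j\cdot\frac{\sigma\bar u}{1-\sigma}.$$

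Let $\lambda=\sigma'/\sigma$, and take $B\sim\mathrm{Bin}(j,\lambda)$ independent of the walk. Then $\hat Y_B$ has the law of $\hat Y_j(p)$, and $\mathbb E[B(j-B)]\le j^2\lambda(1-\lambda)$. Therefore
$$d_j(p)=\sigma\,\mathbb E\sum_{t<B}u_t\ge\sigma'j\bar u\Big(1-\frac{\sigma-\sigma'}{1-\sigma}\Big).$$
We have $q(\alpha)=(1-\alpha)j\bar u$ and $\sigma-\sigma'=(\alpha-p)(1-\alpha-p)$. So
$$q(p)-q(\alpha)\ge j\bar u\,(\alpha-p)\Big(1-\frac{(1-p)(1-\alpha-p)}{1-\alpha+\alpha^2}\Big)\ge\alpha^2\,j\bar u\,(\alpha-p),$$
where the last step uses $(1-p)(1-\alpha-p)\le1-\alpha$. As $j\bar u=d_j(\alpha)/\sigma\ge d_j(\alpha)$, this proves (8).

*4) Returning to finite systems.* For $j\in\mathcal J$, let $q_n$ be the polynomial (7) divided by $p$, so that $q_n(\zeta/n)=\frac n\zeta D_j(\zeta)$. The divided differences
$$\frac{q_n(p)-q_n(p')}{p'-p}$$
are polynomials in $(p,p')$. They converge uniformly on $[0,1]^2$ to the corresponding divided difference of $q$.

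By (8) and continuity, this limit is at least $\alpha^2d_j(\alpha)>0$ on $[0,\alpha]\times\{\alpha\}$. It is therefore bounded below by a positive constant on a neighborhood of that segment. For large $n$, this neighborhood contains all the points $(\zeta/n,k/n)$ with $\zeta\le k$. Hence
$$\frac n\zeta D_j(\zeta)\ge\frac nkD_j(k)\qquad\text{for all }\zeta\in[k].$$
Since $\mathcal J$ is finite, for large $n$ this holds for all $j\in\mathcal J$, and in particular for a maximizer $j$ in (1). Lemma 1(b), with weight $1/w(j)$ on $(j,0,j)$, gives equality in (1). Step 2 then gives (2). ∎

### Proof of Corollary 1

Parts (ii) and (iii) follow from Theorem 2, because $\tau\to1-\alpha$ and the bounded variable $Y_b(k)$ converges in law to $\hat Y_b(\alpha)$.

For part (i), it suffices to show that $\varphi(k)\to\varphi_\infty(\alpha)$. The same statement then applies to $n-k$ and $1-\alpha$, and the limiting denominator is positive because $\varphi_\infty(1-\alpha)\le1-\alpha$.

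Let $\hat\rho_j(p)=\mathbb E\,w(\mathrm{Bin}(j,p))/w(j)$. For each fixed $j$, we have $\rho_j(k)\to\hat\rho_j(\alpha)$. Hence $\limsup\varphi(k)\le\varphi_\infty(\alpha)$.

For the reverse inequality, fix $0<\varepsilon<\alpha$ and take $n$ so large that $k/n\ge\alpha-\varepsilon/2$. The variable $H=|\Gamma_k\cap[j]|$ and an independent $B\sim\mathrm{Bin}(j,\alpha-\varepsilon)$ each have variance at most $j/4$. Chebyshev's inequality gives $\Pr(H<B)\le2/(\varepsilon^2j)$.

The function $\hat\rho_j$ is the Bernstein polynomial of a convex sequence, so it is convex, and it takes values in $[0,1]$. Its slope on $[0,\alpha]$ is therefore at most $1/(1-\alpha)$. Since $w$ is increasing,
$$\rho_j(k)\ge\hat\rho_j(\alpha-\varepsilon)-\frac2{\varepsilon^2j}\ge\varphi_\infty(\alpha)-\frac\varepsilon{1-\alpha}-\frac2{\varepsilon^2j}.$$
We use this bound for $j>2/\varepsilon^3$, and convergence for the finitely many smaller $j$. This gives
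$$\liminf\varphi(k)\ge\varphi_\infty(\alpha)-\frac{\varepsilon}{1-\alpha}-\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ∎
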